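# Nearly Tight Convex Relaxations of the Piecewise Constant Mumford–Shah Model with Polylogarithmically Many Level Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The tight convex relaxation of Chambolle, Cremers and Pock for segmentation into $n$ regions has $n$ unknown functions, while the non-convex level set formulation of Vese and Chan has $\log_2 n$. We show that $O(\varepsilon^{-4}\log^3 n)$ level set functions suffice for a convex relaxation whose minimum is at least $1-\varepsilon$ times that of the tight relaxation. This holds in every dimension and for every regularization weight, provided the data term is nonnegative and unimodal in the gray level, as in the piecewise constant Mumford–Shah model. A pointwise map converts its solutions into nearly optimal solutions of the tight relaxation. For Mumford–Shah data terms on a uniform grid of values, the result extends to any fixed number of color channels, with a larger power of $1/\varepsilon$. For these data terms and fixed $\varepsilon$, a second construction gives a discrete relaxation with $n^{o(1)}$ variables and constraints per pixel. Within a general class of relaxations, we prove that any constant factor guarantee requires $\Omega(\log^2 n)$ functions for unimodal data terms and $n-1$ functions for arbitrary ones.

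## 1 Introduction

Variational methods segment an image by balancing the fit within each region against the size of the region boundaries. The standard examples are the Potts model and the piecewise constant Mumford–Shah model [18]. With two regions and fixed region parameters, they can be minimized globally by convex optimization [7]. With more regions the discrete problem is NP-hard, and two different approaches have been developed.

The first is the level set framework of Vese and Chan [22], which describes $n$ regions by the signs of $\log_2 n$ functions. It is compact, but the energy is not convex. The second assigns an indicator function to each region and relaxes the binary constraints [4, 6, 15, 23]. The resulting convex problems give lower bounds on the energy. The tightest of them is due to Chambolle, Cremers and Pock [6], and its solutions can be rounded to partitions within a factor two of the optimum [14]. The price is one unknown function for each gray level or color that a region may take.

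Bae and Tai [3] combined the two approaches for four regions. They showed that the Vese–Chan model with two level set functions has an exact convex formulation under a condition on the data term. They also proposed a relaxation of the Potts model in the same two functions, with the aim of matching the tightness of [6] with fewer unknowns. They left the case of $2^m$ regions for future work.

This raises a general question: how many functions does a convex relaxation need in order to be as tight as the one with $n$ functions? We show that for unimodal data terms, exact equality requires $n-1$ functions, but any fixed relative loss allows an exponential reduction.

### 1.1 Contributions

Section 3 constructs redundant level set representations, and Section 4 gives a pointwise map from the relaxed level set functions to the simplex. Section 5 contains the main result, Theorem 1. For nonnegative unimodal data terms, $O(\varepsilon^{-4}\log^3 n)$ functions give a relaxation within a factor $1-\varepsilon$ of [6]. The representation depends only on $n$ and $\varepsilon$, and it works both for the isotropic continuous model and on every weighted graph. We know of no earlier relaxation with $o(n)$ functions for which such a guarantee has been proved.

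Section 6 treats Mumford–Shah data terms on a uniform grid of colors with a fixed number of channels. It also shows that, for these data terms, the number of constraints can be reduced along with the number of unknowns.

Section 7 gives lower bounds for the class of relaxations defined in Section 2.1. They show that Theorem 1 fails for arbitrary data terms, that $\varepsilon$ cannot be zero, and that the exponent $3$ cannot be lowered below $2$.

Section 8 returns to exactly $\log_2 n$ functions. For the Mumford–Shah model of a planar image with $n$ equally spaced gray levels, they suffice for a guarantee that is independent of $n$. This is the optimal order.

The results concern the asymptotic size of the relaxations. The constants have not been optimized, and no claim is made about practical running times.

## 2 Potts model, the piecewise constant Mumford–Shah model and their relaxations

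Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain. Let $n=2^m$ with $m\ge2$, and let $\mathcal L=\{0,\dots,n-1\}$ be the set of labels. A partition is a function $u\in BV(\Omega;\mathcal L)$, and we denote its jump set by $S_u$. The Potts energy is

$$E(u)=\int_\Omega f_{u(x)}(x)\,dx+\nu\,\mathcal H^{N-1}(S_u),\tag{1}$$

where $\nu>0$ and $f\in L^1(\Omega;\mathbb R^n_+)$. We consider two classes of data terms.

**(U)** For each $x$, the vector $f(x)$ is nonnegative and unimodal. That is, every set $\{c: f_c(x)\le t\}$ is an interval of labels.

**(V)** The labels are the points of $\{0,\dots,L-1\}^D$, where $L$ is a power of two and $n=L^D$, and $f_c(x)=\lambda(x)|I(x)-c|^\beta$. Here $I(x)\in[0,L-1]^D$, $\lambda(x)\ge0$ and $\beta\ge1$.

Class (U) contains the Mumford–Shah data term $|I(x)-\gamma_c|^\beta$ for any gray levels $\gamma_0<\dots<\gamma_{n-1}$, as well as its weighted and truncated versions. Class (V) is the Mumford–Shah data term for $D$ channels.

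### 2.1 Representation by level set functions

Represent the label $c$ by a codeword $a_c$ in a polytope $P\subset\mathbb R^k$. Define

$$\|z\|_P=\min\{t\ge0: z\in t(P-P)\},\qquad \mathcal C_P=\{q\in\mathbb R^{k\times N}: |q^T(y-y')|\le1\ \ \forall y,y'\in P\}.$$

A *relaxation with $k$ functions* is a functional

$$R(\phi)=\int_\Omega g_{f(x)}(\phi(x))\,dx+\nu\sup_{q\in C_c^1(\Omega;\mathcal C)}\int_\Omega\phi\cdot\operatorname{div}q\,dx,\qquad \phi:\Omega\to P.\tag{2}$$

Here $\mathcal C\subset\mathcal C_P$ is convex and contains $0$. For each data vector $f$ in the class considered, $g_f$ is a convex function on $P$ with $g_f(a_c)\le f_c$ for all $c$. These conditions give $R(a_u)\le E(u)$. Unless stated otherwise we take $\mathcal C=\mathcal C_P$ and denote the supremum by $J_P(\phi)$.

The relaxation of [6] is the case where $P$ is the simplex $\Delta$ of probability vectors on $\mathcal L$ and $a_c=e_c$:

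$$R_\Delta(v)=\int_\Omega f\cdot v\,dx+\nu J_\Delta(v).$$

On vectors with sum zero, $\|\cdot\|_\Delta=\frac12\|\cdot\|_1$. We write $v(S)=\sum_{c\in S}v_c$.

No relaxation (2) is tighter than $R_\Delta$. Indeed, if $q\in\mathcal C_P$, then the matrix with rows $a_c^Tq$ belongs to $\mathcal C_\Delta$. Together with Jensen's inequality, this gives $R(\sum_cv_ca_c)\le R_\Delta(v)$. Therefore

$$\inf R\le\min R_\Delta\le\min E.\tag{3}$$

For four regions and $P=[0,1]^2$, the set $\mathcal C_P$ is given by $|q^1\pm q^2|\le1$. The constraint with the plus sign is the one introduced in [3, Section 7]. The other is needed to count the boundary between $(1,0)$ and $(0,1)$ only once.

#### 2.1.1 Discrete version

On a graph $(\mathcal V,\mathcal E)$ with edge weights $\omega_{xx'}\ge0$, the counterpart of (2) is

$$R(\phi)=\sum_{x\in\mathcal V}g_{f(x)}(\phi_x)+\sum_{xx'\in\mathcal E}\omega_{xx'}\|\phi_x-\phi_{x'}\|_P.\tag{4}$$

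For $P=\Delta$ this is the linear program of Kleinberg and Tardos [13]. The inequalities (3) hold here as well.

### 2.2 Related work on compact formulations

For product label spaces, Goldluecke, Strekalovskiy and Cremers [11] reduce the number of functions from $L^D$ to $DL$. Sublabel-accurate discretizations [17] improve the accuracy obtained from a coarse set of labels. Zhang, Bresson, Chan and Tai [24] combine convex relaxation with a four-coloring of the regions. Among combinatorial methods, LogCut [16] determines the binary digits of the label successively, and hierarchical fusion [21] attains a factor $O(\log n)$. These works do not give a relative error bound with respect to $R_\Delta$ for polylogarithmically many functions.

Several of our tools come from other fields. Estimating the masses of dyadic intervals from a linear sketch is standard for data streams [9], and sketches valid for all inputs are studied in [19]. Our recursion (7) resembles the discounted counts of hierarchical heavy hitters [8].

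Accurate recovery alone is not enough for the present problem. The recovery map must have Lipschitz constant close to one, since it is composed with a function whose variation is being measured. Its error in the data term must also be relative, since most points of an image may have very small data cost. Sections 4 and 5 establish these two properties.

## 3 Redundant level set representations

Identify labels with binary strings of length $m$. A *node* is a binary string $Q$ of length at most $m$, and we identify it with the set of labels that begin with $Q$. The root is $\mathcal L$, the leaves are the labels, and the children of $Q$ are $Q0$ and $Q1$. A *subtree* is a set of nodes that contains the root and is closed under taking parents.

For $0<\tau<1$, put $b=\lceil2/\tau\rceil$ and $K=(b+4)m$.

**Definition 1** A *$\tau$-code* consists of a polytope $P$, codewords $a_c\in P$, and an affine function $\mu_Q$ on $P$ for each node, with $\mu_{\mathcal L}=1$, such that the following holds. For every $z\in P$ and every subtree $T$ with at most $K$ nodes, there is $v\in\Delta$ with

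$$\sum_{Q\in T}|\mu_Q(z)-v(Q)|\le\tau.\tag{5}$$

For $z=a_c$, this holds with $v=e_c$.

Thus each point of $P$ resembles a probability vector when it is examined on a small subtree.

**Proposition 1** *There is a $\tau$-code with $a_c\in\{0,1\}^k$, $P=\operatorname{conv}\{a_c\}$ and $k=O(\tau^{-4}m^3)$.*

**Proposition 2** *There is an explicit $\tau$-code with binary codewords for which $P$ is described by $(m/\tau)^{O(\log m)}$ variables and linear constraints.*

Both propositions are proved in the appendix.

The relaxed data terms will be built from the following convex functions. For a family $\mathcal S$ of disjoint nodes, let

$$h_{\mathcal S}(z)=\Big(1-\tau-\sum_{Q\in\mathcal S}\mu_Q(z)\Big)_+.$$

If $\mathcal S$ is contained in a subtree with at most $K$ nodes, then (5) gives

$$h_{\mathcal S}(a_c)\le\mathbf 1\Big[c\notin\bigcup\mathcal S\Big].\tag{6}$$

## 4 From level set functions to the simplex

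Fix a $\tau$-code. We construct a map $\Pi:P\to\Delta$ in two steps.

### 4.1 Thresholding on the tree

Give each node a representative label $\operatorname{rep}(Q)\in Q$. A leaf represents itself. Any other node $Q$ is represented by the largest label in $Q0$.

Suppose that each node other than the root has a demand $d_Q\ge0$. Put $H_Q=d_Q$ at the leaves and $H_{\mathcal L}=1$. At all other nodes put

$$H_Q=\max\{d_Q,\ H_{Q0}+H_{Q1}\}.\tag{7}$$

Let $w_Q=H_Q-H_{Q0}-H_{Q1}$, with $w_Q=H_Q$ at the leaves, and define

$$G[d]=\sum_Qw_Q\,e_{\operatorname{rep}(Q)}.$$

Then $\sum_{Q'\subset Q}w_{Q'}=H_Q$, so the entries of $G[d]$ sum to one. Also $w_Q\ge0$, except possibly at the root.

Call $Q$ *active* if it is the root or if $w_Q>0$. Let $\operatorname{next}(Q)$ be the family of maximal active nodes strictly contained in $Q$. With the convention $d_{\mathcal L}=1$, every active node satisfies $H_Q=d_Q$, and hence

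$$w_Q=d_Q-\sum_{Q'\in\operatorname{next}(Q)}d_{Q'}.\tag{8}$$

The map $d\mapsto w$ is continuous and piecewise affine. A segment of demands therefore splits into finitely many intervals on whose interiors the active set is constant. Each demand occurs at most twice in the equations (8). Consequently

$$\|G[d]-G[d']\|_1\le2\|d-d'\|_1.\tag{9}$$

For $z\in P$, set $d_Q(z)=(\mu_Q(z)-\tau)_+$ for $Q\ne\mathcal L$, and write $G(z)=G[d(z)]$.

**Proposition 3** *Let $z,z'\in P$.*

*(a) The nodes with $d_Q(z)>0$ lie in a subtree $T(z)$ with at most $bm$ nodes, and $G(z)\in\Delta$.*

*(b) $G(z)(Q)\ge\mu_Q(z)-\tau$ for every node $Q$.*

*(c) $\|G(z)-G(z')\|_\Delta\le(1+2\tau)\|z-z'\|_P$.*

*Proof* (a) Suppose that $b$ disjoint nodes have $\mu_Q(z)>\tau$. They lie in a subtree with at most $bm+1\le K$ nodes. Then (5) gives $2\le b\tau<1+\tau$, which is impossible. Hence fewer than $b$ nodes are minimal, under inclusion, among those with positive demand. These nodes, their ancestors and the root form $T(z)$.

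The nodes in $\operatorname{next}(\mathcal L)$ are disjoint and belong to $T(z)$. If there are any, their demands sum to at most $(1+\tau)-\tau=1$ by (5). Thus $w_{\mathcal L}\ge0$ and $G(z)\in\Delta$.

(b) Every node contained in $Q$ has its representative in $Q$. Therefore $G(z)(Q)\ge H_Q\ge\mu_Q(z)-\tau$.

(c) Write $z'-z=t(y-y')$ with $t=\|z-z'\|_P$ and $y,y'\in P$, and let $z_s=z+s(z'-z)$ for $s\in[0,1]$. Consider an open interval of $s$ on which the active set is constant. Active nodes have positive demand. So by (8), for each active $Q$ the function $w_Q$ differs by a constant from $W_Q(z_s)$, where

$$W_Q=\mu_Q-\sum_{Q'\in\operatorname{next}(Q)}\mu_{Q'}.$$

The derivative of $w$ with respect to $s$ is therefore $t(W(y)-W(y'))$.

Apply (5) to the point $y$ and the subtree $T(z_s)$. It shows that $W(y)$ is within $2\tau$ in $\ell^1$ of the vector with entries

$$v\Big(Q\setminus\bigcup\operatorname{next}(Q)\Big),\qquad Q\text{ active}.$$

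These sets partition $\mathcal L$, so the entries form a probability vector. Hence $\|W(y)\|_1\le1+2\tau$, and the same holds for $y'$. Integration over $s$ gives $\|G(z)-G(z')\|_1\le2t(1+2\tau)$. ∎

### 4.2 Removal of the tails

The vector $G(z)$ may place a small mass on labels with very large data cost. The second step removes this mass.

Given a total order on the labels and a nonnegative vector $G$ of mass at least $\alpha$, remove mass $\alpha$ from the top. The result has entries

$$\tilde G_c=\big(G(\{c'\ge c\})-\alpha\big)_+-\big(G(\{c'>c\})-\alpha\big)_+,$$

and $0\le\tilde G\le G$. Each $\tilde G_c$ is nondecreasing in every entry of $G$, and the total mass drops by exactly $\alpha$. Comparing two vectors with their pointwise maximum shows, as in [10], that this operation does not increase $\ell^1$ distances.

Suppose the labels have $D$ coordinates, where $D=1$ in case (U), and let $2D\alpha<1$. For each coordinate, fix a total order that refines the order of that coordinate. Starting from $G(z)$, successively remove mass $\alpha$ from the top and from the bottom of each of these orders. Divide by $1-2D\alpha$ and call the result $\Pi(z)\in\Delta$. Then

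$$\|\Pi(z)-\Pi(z')\|_\Delta\le\Lambda\|z-z'\|_P,\qquad\Lambda=\frac{1+2\tau}{1-2D\alpha}.\tag{10}$$

For every set of labels $S$, and every half-space $A$ defined by a bound on one coordinate,

$$\Pi(z)(S)\le\frac{G(z)(S)}{1-2D\alpha},\qquad\Pi(z)(A)\le\frac{(G(z)(A)-\alpha)_+}{1-2D\alpha}.\tag{11}$$

### 4.3 The regularization term

On a graph, (10) controls the regularization term directly. It also controls the isotropic term, with no loss depending on $N$ or $k$.

**Proposition 4** *For every measurable $\phi:\Omega\to P$, we have $J_\Delta(\Pi\circ\phi)\le\Lambda J_P(\phi)$.*

*Proof* Working in the affine hull of $P$, we may assume that $P$ has interior points. Let $\kappa$ be a smooth probability density with compact support in the interior. For $0<s<1$, the map

$$\Pi_s(z)=\int\Pi((1-s)z+sy)\,\kappa(y)\,dy$$

is smooth near $P$, takes values in $\Delta$ and satisfies (10). It converges uniformly to $\Pi$ as $s\to0$.

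By (10), $\nabla\Pi_s(z)(y-y')\in\Lambda(\Delta-\Delta)$ for all $z,y,y'\in P$. Hence $\nabla\Pi_s(z)^Tq\in\Lambda\mathcal C_P$ whenever $q\in\mathcal C_\Delta$.

Let $q\in C^1_c(\Omega;\mathcal C_\Delta)$. Let $\phi_\rho$ be the convolution of $\phi$ with an even mollifier of small radius $\rho$. The field $\tilde q=\nabla\Pi_s(\phi_\rho)^Tq$ belongs to $C^1_c(\Omega;\Lambda\mathcal C_P)$, and so does its mollification $\tilde q_\rho$. The chain rule and two integrations by parts give

$$\int\Pi_s(\phi_\rho)\cdot\operatorname{div}q=\int\phi_\rho\cdot\operatorname{div}\tilde q=\int\phi\cdot\operatorname{div}\tilde q_\rho\le\Lambda J_P(\phi).$$

Let $\rho\to0$ and $s\to0$, and take the supremum over $q$. ∎

## 5 A nearly tight convex relaxation for unimodal data terms

In this section $D=1$, $\tau<1/8$ and $\alpha=4\tau$. For an interval $S$ of labels, let $h_S$ denote $h_{\mathcal S}$, where $\mathcal S$ is the family of maximal nodes contained in $S$.

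A *cut* is a pair of consecutive labels $j,j+1$. A node *crosses* the cut if it contains both. At most $m$ nodes cross a given cut, and they form a path starting at the root. An interval $S\ne\emptyset,\mathcal L$ is bounded by one or two cuts. Each of its maximal nodes is a child of a node crossing one of these cuts. The maximal nodes thus lie in a subtree with at most $4m+1$ nodes, and (6) applies.

For a data vector of class (U), define

$$g_f(z)=\int_0^\infty h_{\{c:\,f_c\le t\}}(z)\,dt.\tag{12}$$

This function is convex, and $g_f(a_c)\le f_c$ by (6).

**Proposition 5** *For every interval $S$ and every $z\in P$,*

$$\Pi(z)(\mathcal L\setminus S)\le\frac{h_S(z)}{1-8\tau}.$$

*Proof* The cases $S=\emptyset$ and $S=\mathcal L$ are immediate. Otherwise, let $T$ consist of $T(z)$, the nodes crossing the cuts that bound $S$, and the children of these crossing nodes. This subtree has at most $K$ nodes. Choose $v$ as in (5).

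Put $d'_Q=(v(Q)-\tau)_+$ at the non-root nodes of $T$, and $d'_Q=0$ outside $T$. Then $\|d(z)-d'\|_1\le\tau$. By (9), $G(z)$ and $G'=G[d']$ differ by at most $\tau$ on every set of labels. Since $(s-\tau)_++(t-\tau)_+\le(s+t-\tau)_+$ for $s,t\ge0$, the recursion (7) gives

$$H'_Q=(v(Q)-\tau)_+\qquad\text{for }Q\in T,\ Q\ne\mathcal L.\tag{13}$$

At the root, $H'_{\mathcal L}$ exceeds this expression by $\tau$.

Consider a cut $j,j+1$ that bounds $S$. The set $\{c\le j\}$ is the disjoint union of the nodes $Q0$, where $Q$ ranges over the crossing nodes with $\operatorname{rep}(Q)\le j$. Summing over these $Q$ and using (13), we get

$$G'(\{c\le j\})=\sum(w'_Q+H'_{Q0})=\sum(H'_Q-H'_{Q1})\le\tau+\sum v(Q0)=\tau+v(\{c\le j\}).$$

Let $Q_*$ be the smallest crossing node. The set $\{c>j\}$ is the disjoint union of $Q_*1$ and the nodes $Q1$, where $Q$ ranges over the crossing nodes with $\operatorname{rep}(Q)>j$. In the same way,

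$$G'(\{c>j\})=H'_{Q_*1}+\sum(H'_Q-H'_{Q0})\le\tau+v(\{c>j\}).$$

Thus each of the at most two half-lines $A$ that make up $\mathcal L\setminus S$ satisfies $G(z)(A)\le v(A)+2\tau$. By (11) and (5),

$$(1-8\tau)\,\Pi(z)(\mathcal L\setminus S)\le\sum_A(v(A)-2\tau)_+\le(1-v(S)-2\tau)_+\le h_S(z).\qquad∎$$

**Theorem 1** *Let $0<\varepsilon<1$. There is a relaxation $R$ for data terms of class (U), with binary codewords and*

$$k=O(\varepsilon^{-4}\log^3n)$$

*functions, and a piecewise affine map $\Pi:P\to\Delta$, such that*

$$(1-\varepsilon)R_\Delta(\Pi\circ\phi)\le R(\phi)\tag{14}$$

*for every $\Omega$, every $\nu$, every data term of class (U) and every $\phi:\Omega\to P$. In particular,*

$$(1-\varepsilon)\min R_\Delta\le\min R\le\min R_\Delta\le\min E.\tag{15}$$

*The codewords, $P$ and $\Pi$ depend only on $n$ and $\varepsilon$. The same statements hold for (4) on every weighted graph.*

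*Proof* Use the code of Proposition 1 with $\tau=\varepsilon/10$, and the data term (12). By Proposition 5,

$$f\cdot\Pi(z)=\int_0^\infty\Pi(z)(\{c:f_c>t\})\,dt\le\frac{g_f(z)}{1-8\tau}\le\Lambda g_f(z).$$

Proposition 4, or (10) on a graph, now gives $R_\Delta(\Pi\circ\phi)\le\Lambda R(\phi)$. Since $(1-10\tau)(1+2\tau)\le1-8\tau$, this proves (14). The minima exist by compactness in $BV$ and lower semicontinuity. Combining (14) with (3) gives (15). ∎

To obtain a partition, we use a known rounding theorem. For bounded nonnegative data, every $v$ with $R_\Delta(v)<\infty$ can be rounded to a random partition of expected energy at most $2R_\Delta(v)$. This was proved in [13] for graphs and in [14] for $\Omega=(0,1)^N$.

**Corollary 1** *On a graph or on $(0,1)^N$, let the data term be bounded and of class (U), and let $\phi$ minimize the relaxation of Theorem 1. Rounding $\Pi\circ\phi$ gives a partition of expected energy at most $\frac2{1-\varepsilon}\min R\le\frac2{1-\varepsilon}\min E$.*

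## 6 Color images and relaxations with few constraints

### 6.1 Color images

**Theorem 2** *Fix $D\ge1$ and $\beta\ge1$. Theorem 1 holds for data terms of class (V) with $k=O(\varepsilon^{-4D-8}\log^3n)$. The construction and the implied constant also depend on $D$ and $\beta$.*

*Proof* Write each label as a binary string by interleaving the digits of its coordinates. Every dyadic cube of labels is then a node. Let $0<\theta<1/(4D)$, and put

$$r=\lceil6\sqrt D/\theta\rceil^D,\qquad\tau=\frac{\theta^2}{2r},\qquad\alpha=\theta,\qquad\chi=(1+\theta)^2.$$

Take a $\tau$-code and the map $\Pi$ of Section 4.

Fix a value $I$ of the image. For $\rho>0$, let $\rho^+$ be the smallest integer power of $1+\theta$ that is at least $\rho$. Let $\sigma$ be the largest power of two in $[1,L]$ with $(\sigma-1)\sqrt D\le\theta\rho^+$. Let $\mathcal S_\rho$ be the family of dyadic cubes with $\sigma$ labels per side that contain a label within distance $\rho^+$ of $I$. Then

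$$\{c:|c-I|\le\rho\}\subset\bigcup\mathcal S_\rho\subset\{c:|c-I|\le\chi\rho\}.\tag{16}$$

Either $\sigma=L$ and there is at most one cube, or $\sigma>\theta\rho^+/(2\sqrt D)$ and there are at most $(2\rho^+/\sigma+2)^D\le r$ cubes. Since $r\le b$, inequality (6) applies. Thus

$$g_f(z)=\lambda\int_0^\infty h_{\mathcal S_\rho}(z)\,\beta\rho^{\beta-1}d\rho\tag{17}$$

is convex and satisfies $g_f(a_c)\le\lambda|I-c|^\beta$.

Fix $z$ and write $h(\rho)=h_{\mathcal S_\rho}(z)$. Proposition 3(b) and (16) give, for every $t>0$,

$$G(z)(\{|c-I|>t\})\le h(t/\chi)+(r+1)\tau\le h(t/\chi)+\theta^2.\tag{18}$$

Suppose $\Pi(z)(\{|c-I|>t\})>0$. Then one of the half-spaces $\{\pm(c_i-I_i)>t/\sqrt D\}$ has positive mass under $\Pi(z)$. By (11), its mass under $G(z)$ exceeds $\theta$. By (18), $h(t/(\chi\sqrt D))>\theta-\theta^2\ge\theta/2$. So in all cases, (11) and (18) give

$$(1-2D\theta)\,\Pi(z)(\{|c-I|>t\})\le h(t/\chi)+2\theta\,h\big(t/(\chi\sqrt D)\big).$$

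Integration against $\lambda\beta t^{\beta-1}dt$ yields

$$f\cdot\Pi(z)\le\frac{\chi^\beta(1+2\theta D^{\beta/2})}{1-2D\theta}\,g_f(z).$$

Both this factor and $\Lambda$ are $1+O(\theta)$. Choose $\theta$ to be a sufficiently small multiple of $\varepsilon$ and conclude as in Theorem 1. Since $1/\tau=O(\varepsilon^{-D-2})$, Proposition 1 gives the stated value of $k$. ∎

### 6.2 Reducing the number of constraints

Theorems 1 and 2 bound the number of unknown functions, but their polytope is still specified by $n$ codewords. Proposition 2 gives a much shorter description.

**Theorem 3** *Fix $D\ge1$ and $\beta\ge1$. For data terms of class (V), there is an explicit relaxation satisfying (14) and (15) in which $P$ and the epigraph of each $g_f$ are described by $(m/\varepsilon)^{O(\log m)}$ variables and linear constraints. On a graph, it is a linear program of size*

$$(|\mathcal V|+|\mathcal E|)\,(m/\varepsilon)^{O(\log m)},\qquad m=\log_2n.$$

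*For fixed $\varepsilon$, this is $n^{o(1)}$ per vertex and edge.*

*Proof* The proof of Theorem 2 applies to any $\tau$-code, so we may use Proposition 2.

When $\rho^+<1/2$, the family $\mathcal S_\rho$ is empty or consists of the label nearest to $I$. When $\rho^+\ge L\sqrt D/\theta$, it consists of the root. Hence (17) is a nonnegative combination of $O(\theta^{-1}\log(L/\theta))$ positive parts of affine functions. Each needs one auxiliary variable and two inequalities.

Finally, $\|z\|_P$ is the least $t\ge0$ for which $z=y-y'$ with $y,y'\in tP$. This is expressed by two homogenized copies of the constraints of $P$. ∎

The isotropic constraint can be treated similarly. We have $q\in\mathcal C_P$ exactly when, for every unit vector $\xi$, the function $y\mapsto y\cdot q\xi$ has oscillation at most one on $P$. For each $\xi$, linear programming duality expresses this by a system of the size given in Theorem 3. For fixed $N$, one can restrict $\xi$ to an $\varepsilon$-net of the sphere and rescale, at a further relative loss $O(\varepsilon)$.

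## 7 Lower bounds on the number of functions

Call a relaxation (2) *$C$-tight* for a class of data terms if $\inf R\ge C^{-1}\min R_\Delta$ for all data terms in the class and all $\nu$, on $\Omega=(0,1)^N$.

**Theorem 4** *Let $N\ge1$ and $1\le C<\infty$. Consider a relaxation (2) with $k$ functions.*

*(a) If it is $C$-tight for all nonnegative data terms, then $k\ge n-1$.*

*(b) If it is $C$-tight for class (U), then $k+1\ge(\ln n)^2/(8\pi^2C^2)$. If $C=1$, then $k\ge n-1$.*

*(c) If it is $C$-tight for the data terms $|I(x)-\gamma_c|^\beta$, where the $\gamma_c$ are distinct and $I$ takes values among them, then $k\ge\ln n/\ln(2C+1)$.*

*Proof* Let $P_0=\operatorname{conv}\{a_c\}$. Give the half $\{x_1<1/2\}$ of the cube a constant data vector $f$, and the other half a vector $f'$. Suppose that, for some set of labels $S$ and some $\eta>0$,

$$f\ge\eta\mathbf 1_{\mathcal L\setminus S},\qquad f'\ge\eta\mathbf 1_S.$$

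Take $\nu=\eta/2$. For $v:\Omega\to\Delta$, let $s$ and $s'$ be the means of $v(S)$ on the two halves. The total variation of $v(S)$ is at least $s-s'$ and at most $J_\Delta(v)$. Hence

$$R_\Delta(v)\ge\nu(1-s+s')+\nu(s-s')=\nu.$$

Now let $y\in\operatorname{conv}\{a_c:f_c=0\}$ and $y'\in\operatorname{conv}\{a_c:f'_c=0\}$. The function equal to $y$ and $y'$ on the two halves has relaxed energy at most $\nu\|y-y'\|_{P_0}$. So $C$-tightness implies

$$\|y-y'\|_{P_0}\ge1/C.\tag{19}$$

(a) If $n\ge k+2$, Radon's theorem gives a set $S$ such that the convex hulls of the codewords in $S$ and in $\mathcal L\setminus S$ intersect. With $f=\mathbf 1_{\mathcal L\setminus S}$ and $f'=\mathbf 1_S$, this contradicts (19).

(b) For $S=\{c\le j\}$ with $0\le j\le n-2$, the same two data vectors are unimodal. By (19) and separation of convex sets, there is an affine function $\psi_j$ of oscillation at most one on $P_0$ with

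$$\psi_j(a_c)\ge\frac1{2C}\quad(c\le j),\qquad\psi_j(a_c)\le-\frac1{2C}\quad(c>j).$$

The matrix $M_{jc}=\psi_j(a_c)$ has entries in $[-1,1]$ and rank at most $k+1$. Its trace norm is therefore at most $\sqrt{(k+1)n(n-1)}$.

By Hilbert's inequality, the matrix $B_{jc}=(j-c+\frac12)^{-1}$ has operator norm at most $\pi$. It has the same signs as $M$, and each of its rows has $\ell^1$ norm at least $\ln n$. Thus

$$\frac{(n-1)\ln n}{2C}\le\sum_{j,c}M_{jc}B_{jc}\le\pi\sqrt{(k+1)n(n-1)},$$

which gives the first claim.

If $C=1$, then $\psi_j(a_c)=\pm\frac12$ for all $j$ and $c$. These step functions and the constant function span $\mathbb R^n$, so $k+1\ge n$.

(c) Take $I=\gamma_c$ and $I=\gamma_{c'}$ on the two halves, with $c\ne c'$ and $S=\{c\}$. By (19), the codewords are $1/C$-separated in a normed space of dimension at most $k$. They lie in a ball of radius one, so comparing volumes gives $n\le(2C+1)^k$. ∎

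The matrix in (b) approximates the "greater than" matrix. Lower and upper bounds of order $\log^2n$ and $\log^3n$ for the approximate rank of that matrix appear in [1], and the trace norm argument is the standard one. Lowering the exponent $3$ in Theorem 1 would improve that upper bound.

## 8 Exactly $\log_2n$ functions in the plane

For planar Mumford–Shah data, the order in Theorem 4(c) is attained with the variables of Vese and Chan. Let $P=[0,1]^m$, and let $a_c=(a_c^0,\dots,a_c^{m-1})$ be the reflected Gray code. Thus $a_0=0$, and $a_{j-1}$ and $a_j$ differ only in digit $i$, where $2^i$ is the largest power of two dividing $j$.

For $I\in\mathcal L$ and $s\in\{0,1\}$, let $r_{i,s}(I)=\min\{|I-c|:a_c^i=s\}$. Define

$$g_I(z)=\max_i\big\{z^i\,r_{i,1}(I)^\beta+(1-z^i)\,r_{i,0}(I)^\beta\big\},\qquad\mathcal C=\Big\{q:\sum_i|q^i|\le1\Big\}.\tag{20}$$

Then $g_I(a_c)\le|I-c|^\beta$ and $\mathcal C\subset\mathcal C_P$, so (20) defines a relaxation.

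We use the decomposition theorem of Klein, Plotkin and Rao [12], which was applied to planar labeling problems in [5]. It gives an absolute constant $C_0$ with the following property. In a planar graph with edge lengths $\ell_e\ge0$, for any $\delta>0$, one can delete at most $C_0\delta^{-1}\sum_e\ell_e$ edges so that any two vertices that remain connected are at distance at most $\delta$ in the original graph.

**Theorem 5** *Let $\Omega=(0,1)^2$, let $I:\Omega\to\mathcal L$ be measurable, and let $f_c=|I-c|^\beta$. The relaxation (20) satisfies $\min E\le C_\beta\min R$, where $C_\beta$ depends only on $\beta$.*

*Proof* We first show that

$$\max_i r_{i,a_c^i}(I)\ge|I-c|/5.\tag{21}$$

By the reflection symmetry of the code, we may assume $I<c$. Let $j$ be the integer in $(I,c]$ that is divisible by the largest power of two, say $2^i$. Then $I\ge j-2^i$ and $c<j+2^i$. Digit $i$ changes at $j$ and has period $2^{i+2}$, so $r_{i,a_c^i}(I)=j-I$. This proves (21) if $c=j$.

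Otherwise choose $l$ with $2^l\le c-j<2^{l+1}$, so that $l<i$. If $j-I\ge2^{l-1}$, then $c-I\le5(j-I)$ and (21) holds. Suppose $j-I<2^{l-1}$. Digit $l$ is constant on $[j-2^l,j+2^l)$ and has the other value at $c$. Hence $r_{l,a_c^l}(I)\ge2^{l-1}\ge(c-I)/5$. This proves (21).

Let $\phi$ minimize $R$, and let $J$ be the supremum in (2). Divide $\Omega$ into square pixels of side $\rho$, and let $\phi_\rho$ be the function of pixel averages of $\phi$. Give the edge between two adjacent pixels a length $\ell_e$ equal to the $\ell^\infty$ distance between their values. Since $J$ dominates the variation of $\phi$ in each coordinate direction, measured in the $\ell^\infty$ norm, we have $\rho\sum_e\ell_e\le2J$.

Apply the decomposition theorem with $\delta=1/3$. In each component choose one pixel, threshold its value at $1/2$, and assign the resulting label to the whole component. This gives a partition $u$ with boundary length at most $6C_0J$.

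At every pixel, $\phi_\rho^i\ge1/6$ if $a_u^i=1$, and $1-\phi_\rho^i\ge1/6$ if $a_u^i=0$. By (21), $|I-u|^\beta\le6\cdot5^\beta g_I(\phi_\rho)$. Therefore

$$\min E\le6\cdot5^\beta\int_\Omega g_I(\phi_\rho)\,dx+6C_0\nu J.$$

Letting $\rho\to0$ completes the proof. ∎

## 9 Conclusions

For nonnegative unimodal data terms, polylogarithmically many level set functions support a convex relaxation within any fixed relative error of the relaxation of Chambolle, Cremers and Pock. The same holds for Mumford–Shah data terms on a uniform color grid with a fixed number of channels. Among relaxations of the form (2), no such reduction is possible for arbitrary data terms, or for unimodal data terms with zero error.

Two quantitative questions remain. For fixed $\varepsilon$, the optimal number of functions lies between the orders $\log^2n$ and $\log^3n$ for class (U), and between $\log n$ and $\log^3n$ for Mumford–Shah data. We also do not know whether the number of constraints in Theorem 3 can be made polylogarithmic.

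## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

We use an identity familiar from one-bit compressed sensing [20]. If $\xi$ is a standard Gaussian vector and $x\ne0$, then

$$\mathbb E[\xi\operatorname{sign}\langle\xi,x\rangle]=\sqrt{2/\pi}\,x/|x|.$$

Let $\xi^1,\dots,\xi^k$ be independent standard Gaussian vectors indexed by the non-root nodes. Let $x_c$ be the indicator vector of the $m$ non-root nodes that contain $c$. Define

$$(a_c)_i=\mathbf 1[\langle\xi^i,x_c\rangle>0],\qquad\mu_Q(z)=\sqrt{\frac{\pi m}2}\ \frac1k\sum_{i=1}^k\xi^i_Q\,(2z_i-1)\quad(Q\ne\mathcal L).$$

Fix a label $c$ and a subtree $T$ with at most $K$ nodes. Let $s$ be a vector with entries $\pm1$ on the non-root nodes of $T$ and zero elsewhere. The sum $\sum_Qs_Q\mu_Q(a_c)$ is the average of $k$ independent copies of

$$\sqrt{\pi m/2}\ \langle\xi,s\rangle\operatorname{sign}\langle\xi,x_c\rangle.$$

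This variable has mean $\langle s,x_c\rangle$ and subgaussian norm $O(\sqrt{mK})$. By Hoeffding's inequality for subgaussian variables, the average deviates from its mean by more than $\tau$ with probability at most $2\exp(-c_0k\tau^2/(mK))$, where $c_0>0$ is an absolute constant.

A subtree is determined by listing, in breadth-first order, which children of each node it contains. There are therefore at most $4^K2^K2^m\le16^K$ triples $(T,s,c)$. For a suitable $k=O(mK^2/\tau^2)=O(m^3/\tau^4)$, with positive probability none of these deviations occurs.

Maximizing over $s$ gives (5) for $z=a_c$ and $v=e_c$. By convexity, (5) then holds for every $z=\sum_cv_ca_c$, with this $v$. ∎

### A.2 Proof of Proposition 2

We encode the prefixes of a label by low-degree polynomials, as in [2], and compare consecutive prefixes along lines. Let $\ell=\lceil\log_2m\rceil$. Let $p$ be the least prime with $p-1\ge2\ell mK/\tau$, and let $\mathbb F$ be the field with $p$ elements.

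Choose distinct points $\iota_1,\dots,\iota_m\in\{0,1\}^\ell$. Let $X_j$ be the multilinear polynomial on $\mathbb F^\ell$ that equals one at $\iota_j$ and zero at the other points of $\{0,1\}^\ell$. For a node $Q$ with digits $Q_1,\dots,Q_j$, put $\widehat Q=\sum_{i\le j}Q_iX_i$.

A point $z\in P$ consists of the following probability vectors.

* For $0\le j\le m$ and $x\in\mathbb F^\ell$, a distribution $z_{j,x}$ on $\mathbb F$. We require $z_{0,x}$ to be the point mass at $0$.
* For $1\le j\le m$ and $s\in\mathbb F^\ell$, a distribution $\zeta_{j,s}$ on the univariate polynomials $\psi$ of degree at most $\ell$ with $\psi(0)\in\{0,1\}$.

They are subject to linear consistency constraints. For every $j$, $s$ and $t\in\mathbb F\setminus\{0\}$, put $x=\iota_j+ts$. If $\psi$ has law $\zeta_{j,s}$, we require that

$$\psi(t)\text{ has law }z_{j,x},\qquad\psi(t)-\psi(0)X_j(x)\text{ has law }z_{j-1,x}.\tag{22}$$

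The number of variables and constraints is $O(mp^{2\ell+2})=(m/\tau)^{O(\log m)}$. For a node $Q$ of length $j$, define

$$\mu_Q(z)=p^{-\ell}\sum_{x\in\mathbb F^\ell}z_{j,x}(\widehat Q(x)).$$

These functions are nonnegative, and $\mu_{\mathcal L}=1$.

Let $c^{(j)}$ be the prefix of length $j$ of the label $c$. The codeword $a_c$ consists of the point masses at $\widehat{c^{(j)}}(x)$ and at the polynomials $t\mapsto\widehat{c^{(j)}}(\iota_j+ts)$. It satisfies (22). If $c\in Q$, then $\mu_Q(a_c)=1$. Otherwise $\mu_Q(a_c)\le\ell/p$ by the Schwartz–Zippel lemma. This gives (5) for $z=a_c$ and $v=e_c$.

Now let $z\in P$ be arbitrary, and let $Q$ have length $j-1<m$. Draw $s$ uniformly, then $\psi$ from $\zeta_{j,s}$, and then an independent uniform $t\ne0$. The point $x=\iota_j+ts$ is uniform in $\mathbb F^\ell$. For $i=0,1$, let $\psi_i$ be the polynomial $t\mapsto\widehat{Qi}(\iota_j+ts)$, and let $\pi_i=\Pr[\psi=\psi_i]$. Note that $\psi_i(0)=i$. By (22),

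$$\mu_{Qi}(z)=\Pr[\psi(t)=\psi_i(t)],\qquad\mu_Q(z)=\Pr[\psi(t)=\psi_{\psi(0)}(t)].$$

Distinct polynomials of degree at most $\ell$ agree at no more than $\ell$ points. Hence each of the numbers $\mu_{Qi}(z)-\pi_i$ and $\mu_Q(z)-\pi_0-\pi_1$ lies in $[0,\ell/(p-1)]$. It follows that

$$|\mu_Q(z)-\mu_{Q0}(z)-\mu_{Q1}(z)|\le\frac{2\ell}{p-1}\le\frac\tau{mK}.$$

Define $v\in\Delta$ from the root downwards by dividing $v(Q)$ between its children in the ratio $\mu_{Q0}(z):\mu_{Q1}(z)$, or equally if both numbers vanish. Then

$$|v(Qi)-\mu_{Qi}(z)|\le|v(Q)-\mu_{Q0}(z)-\mu_{Q1}(z)|\le|v(Q)-\mu_Q(z)|+\frac\tau{mK}.$$

By induction, the error at every node is at most $\tau/K$. This proves (5). ∎
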